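# Strong convergence and a critical scaling for the split variational inclusion problem with vanishing resolvent parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Chuang's Halpern-Mann type algorithm for the problem $0\in B_1x$, $0\in B_2(Ax)$ in Hilbert spaces, allowing the resolvent parameters $\beta_n$ to vanish and the problem to have no solution. Let $a_n$ and $c_n$ be the anchoring and relaxation weights. Suppose that $a_n\to0$, $\sum a_n=\infty$, the step size $\rho$ is constant with $\rho\|A\|^2<2$, $\{\beta_n\}$ has bounded variation, and $\lambda=\lim c_n\beta_n^2/a_n\in[0,\infty]$ exists. We prove that the iterates converge strongly to the solution nearest to the anchor for every solvable problem if and only if $\lambda=\infty$. We also prove that they converge strongly to a zero of $B_1+\rho A^*B_2A$ for every problem in which this sum has a zero if and only if $\beta_n\to0$ and $0<\lambda<\infty$. No constraint qualification is needed, and the limit is identified. For an explicit choice of parameters and exact computations, the multipliers also converge strongly and the residuals are $O(n^{-1/2})$. The convergence theorems hold for any finite number of maximal monotone mappings.

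**MSC:** 47H05; 47J25; 49J40

**Keywords:** split variational inclusion; inconsistent problem; resolvent mapping; Halpern iteration; Kuhn-Tucker set

## 1 Introduction

In 1994, Censor and Elfving [1] proposed the split feasibility problem

$$\text{(SFP)}\quad\text{Find } x\in C_1 \text{ with } Ax\in C_2,$$

where $C_1$, $C_2$ are closed convex sets and $A$ is linear. In 2002, Byrne [2] solved it by the CQ algorithm. Moudafi [3] and Byrne, Censor, Gibali and Reich [4] replaced the sets by the zero sets of maximal monotone mappings $B_1$ and $B_2$ on Hilbert spaces $H_1$ and $H_2$:

$$\text{(SFVIP)}\quad\text{Find } x\in H_1 \text{ with } 0\in B_1x \text{ and } 0\in B_2(Ax).$$

Here $A:H_1\to H_2$ is bounded and linear. We write $\Omega$ for the solution set. A Halpern type theorem with a fixed resolvent parameter is given in [4, Theorem 4.5].

In 2013, Chuang [5] allowed all parameters to vary in the iteration

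$$x_{n+1}=a_nu+b_nx_n+c_nJ^{B_1}_{\beta_n}\big[x_n-\rho_nA^*(I-J^{B_2}_{\beta_n})Ax_n\big]+e_n,\tag{1.1}$$

where $a_n+b_n+c_n=1$, $a_n\to0$, $\sum a_n=\infty$, $\sum\|e_n\|<\infty$ and $0<\rho_n<2/(\|A\|^2+1)$. By [5, Theorems 3.1 and 3.2], $x_n\to P_\Omega u$ provided that

$$\Omega\neq\emptyset,\qquad\liminf\beta_n>0,\qquad\liminf c_n\rho_n>0,\qquad\liminf b_nc_n>0.$$

Later work added inertia, self-adaptive step sizes and single-valued terms; see, for example, [6–8]. The convergence theorems of this kind known to us retain the first two assumptions.

Our aim is to remove both. For a constant step size $\rho_n=\rho$, the natural replacement for $\Omega$ is

$$Z:=\{x\in H_1:0\in B_1x+\rho A^*B_2(Ax)\}.$$

This set contains $\Omega$ and may be nonempty when $\Omega$ is empty. Suppose that $\rho\|A\|^2<2$, that $\{\beta_n\}$ has bounded variation, and that $\lambda=\lim c_n\beta_n^2/a_n$ exists. We find three regimes.

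1. If $\lambda=\infty$ and $\Omega\ne\emptyset$, then $x_n\to P_\Omega u$. Theorem 3.1 proves this in a form that needs no regularity of the parameters and contains Chuang's theorems. However, for any such parameters, some problem with $Z\neq\emptyset$ has unbounded iterates.
2. If $0<\lambda<\infty$, $\beta_n\to0$ and $Z\ne\emptyset$, then $x_n\to z_\lambda\in Z$, where $(z_\lambda,w_\lambda)$ solves
$$\min\big\{\|z-u\|^2+\lambda\rho\|w\|^2:\ -\rho A^*w\in B_1z,\ w\in B_2(Az)\big\}.\tag{1.2}$$
This is our main result (Theorem 3.2 and Corollary 3.1).
3. If $\lambda=0$, then for any such parameters there is a problem with $Z=\Omega\neq\emptyset$ whose iterates converge to a point outside $Z$. Convergence to $P_Zu$ is recovered if the sum is maximal monotone, $Z\neq\emptyset$, and $a_n/(c_n\beta_n)$ decreases to zero (Theorem 3.4).

Thus, among these parameters, only the critical scaling $c_n\beta_n^2\sim\lambda a_n$ handles every problem with $Z\ne\emptyset$. The negative statements are proved in Section 4.

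The closest earlier work concerns sums of monotone mappings. In 1979, Passty [9] proved weak ergodic convergence of products of resolvents with parameters in $\ell^2\setminus\ell^1$, assuming that the sum is maximal monotone and has a zero. We borrow his use of weighted averages. Iterative regularization in the manner of Bruck [10] takes the step small relative to the regularization parameter, which corresponds to $\lambda=0$. A stationary regularization of a sum was studied by Moudafi [11]. For smooth incremental gradient methods, backward error analysis shows that the discretization penalizes the squared norms of the individual gradients [12]. The second term in (1.2) is an effect of this kind for arbitrary maximal monotone mappings.

The constraint set in (1.2) is the Kuhn-Tucker set of primal-dual splitting [13, 14]. Methods that store dual variables can converge strongly without a constraint qualification [14], and their anchored versions attain residuals of order $1/n$ [15], which is faster than our rate. Our results concern (1.1) itself, which carries only $x_n$ from one iteration to the next.

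## 2 Preliminaries

All Hilbert spaces are real. For a maximal monotone mapping $B$ and $\beta>0$, we write $J_\beta^B=(I+\beta B)^{-1}$. The metric projection onto a nonempty closed convex set $D$ is $P_D$. The letter $C$ denotes a positive constant that is independent of $n$ and may change from line to line.

**Lemma 2.1** [16] *Let $H$ be a Hilbert space.*

(i) *$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ for all $x,y\in H$.*

(ii) *A point $z\in D$ equals $P_Du$ if and only if $\langle u-z,x-z\rangle\le0$ for all $x\in D$.*

(iii) *A monotone mapping $B$ is maximal if and only if $I+B$ is onto. In this case each $J^B_\beta$ is firmly nonexpansive on $H$, and $B^{-1}(0)$ is closed and convex. Moreover, the graph of $B$ is sequentially closed when one component converges weakly and the other strongly.*

**Lemma 2.2** [17] *Let $K$ be a nonempty closed convex subset of a Hilbert space. Let $T$ be a bounded linear operator with $\langle Tp,p\rangle\ge\delta\|p\|^2$ for some $\delta>0$ and all $p$. For each vector $f$, there is a unique $p\in K$ such that $\langle f-Tp,q-p\rangle\le0$ for all $q\in K$.*

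Let $\{a_n\}\subseteq(0,1)$ satisfy $\sum a_n=\infty$. As is customary in stochastic approximation [18], we divide $\mathbb N$ into blocks according to this sequence. Put $n_1=1$, let $n_{j+1}$ be the least integer with $\sum_{n_j\le n<n_{j+1}}a_n\ge1$, and set $\Lambda_j=\{n_j,\dots,n_{j+1}-1\}$. Then $1\le\sum_{n\in\Lambda_j}a_n<2$. For a real sequence $\{t_n\}$, define

$$\tau_j:=\max_{E}\sum_{n\in E}t_n,\qquad\mathcal S(t_n):=\limsup_{j\to\infty}\tau_j\in[0,\infty],$$

where $E$ runs over the integer intervals in $\Lambda_j$, including the empty one. The functional $\mathcal S$ is monotone and subadditive. If all $t_n\ge0$, then $\tau_j=\sum_{n\in\Lambda_j}t_n$.

**Lemma 2.3** *Let $r_n\ge0$, $\gamma\in(0,1]$ and $C_\gamma=1+(1-e^{-\gamma})^{-1}$. Consider the inequality $r_{n+1}\le(1-\gamma a_n)r_n+t_n$.*

(i) *If it holds for $n<N$, then $\max_{n\le N}r_n\le r_1+C_\gamma\sup_j\tau_j$.*

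(ii) *If it holds for all $n$, then $\limsup r_n\le C_\gamma\mathcal S(t_n)$.*

*Proof* Let $n\in\Lambda_j$ and $\pi_k=\prod_{l=k+1}^n(1-\gamma a_l)$. Iteration gives

$$r_{n+1}\le\pi_{n_j-1}r_{n_j}+\sum_{k=n_j}^n\pi_kt_k.$$

The positive numbers $\pi_k$ increase to $\pi_n=1$. Hence the last sum is a convex combination of the sums $t_k+\dots+t_n$, and it is at most $\tau_j$. Therefore $r_{n+1}\le r_{n_j}+\tau_j$ and $r_{n_{j+1}}\le e^{-\gamma}r_{n_j}+\tau_j$. Both assertions follow. □

**Lemma 2.4** *Let $\theta_n\to0$ and $\mathcal S(|\theta_{n+1}-\theta_n|)=0$. If $\{y_n\}$ is bounded in a normed space, then $\sum_{n\in E}\theta_n(y_{n+1}-y_n)\to0$ as $j\to\infty$, uniformly over intervals $E\subseteq\Lambda_j$.*

*Proof* For $E=\{k,\dots,l\}$, the sum equals $\theta_ly_{l+1}-\theta_ky_k-\sum_{n=k}^{l-1}(\theta_{n+1}-\theta_n)y_{n+1}$. □

## 3 Halpern-Mann type algorithm with vanishing resolvent parameters

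We treat finitely many mappings at once. For $i=1,\dots,m$, let $A_i:H\to H_i$ be a bounded linear operator between Hilbert spaces, and let $B_i$ be maximal monotone on $H_i$. Put

$$\Omega:=\{x\in H:0\in B_i(A_ix)\text{ for all }i\},\qquad G_{i,n}:=I-\rho_{i,n}A_i^*(I-J^{B_i}_{\beta_n})A_i.$$

Given $u,x_1\in H$, define

$$x_{n+1}:=a_nu+b_nx_n+c_nG_{1,n}G_{2,n}\cdots G_{m,n}x_n+e_n.\tag{3.1}$$

Iteration (1.1) is the case $m=2$, $H=H_1$, $A_1=I$, $A_2=A$, $\rho_{1,n}=1$, with the step size of (1.1) as $\rho_{2,n}$. Throughout this section we assume the following.

(C1) $a_n,c_n,\beta_n>0$, $b_n\ge0$, $a_n+b_n+c_n=1$, $a_n\to0$ and $\sum a_n=\infty$.

(C2) $0<\rho_{i,n}\le\rho_i$ for constants $\rho_1,\dots,\rho_m$ with $\mu:=1-\frac12\max_i\rho_i\|A_i\|^2>0$.

(C3) $\mathcal S(\|e_n\|)=0$.

Condition (C3) covers the usual criteria $\sum\|e_n\|<\infty$ and $\|e_n\|=o(a_n)$. We say that the *step sizes are constant* if $\rho_{i,n}=\rho_i$ for all $i$ and $n$. We write

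$$\sigma_n:=c_n\beta_n^2.$$

The intermediate points of one iteration are $x_n^m=x_n$ and $x_n^{i-1}=G_{i,n}x_n^i$. Set

$$p_{i,n}:=J_{\beta_n}^{B_i}A_ix_n^i,\qquad v_{i,n}:=\beta_n^{-1}(A_ix_n^i-p_{i,n})\in B_ip_{i,n}.$$

Give $\mathcal H=H_1\times\dots\times H_m$ the inner product $\langle v,w\rangle=\sum_i\rho_i\langle v_i,w_i\rangle$. By Lemma 2.1(iii), $B=B_1\times\dots\times B_m$ is maximal monotone on $\mathcal H$. Define $L:H\to\mathcal H$ and $Q:\mathcal H\to\mathcal H$ by

$$Lx=(A_1x,\dots,A_mx),\qquad(Qv)_i=v_i+A_i\sum_{k>i}\rho_kA_k^*v_k.$$

Then $L^*v=\sum_i\rho_iA_i^*v_i$. Expanding $\|L^*v\|^2$ gives

$$\langle Qv,v\rangle=\|v\|^2+\frac12\|L^*v\|^2-\frac12\sum_i\rho_i^2\|A_i^*v_i\|^2\ge\mu\|v\|^2+\frac12\|L^*v\|^2.\tag{3.2}$$

For constant step sizes, $x_n^i=x_n-\beta_n\sum_{k>i}\rho_kA_k^*v_{k,n}$. Hence $v_n:=(v_{1,n},\dots,v_{m,n})$ satisfies

$$v_n\in B(Lx_n-\beta_nQv_n),\qquad x_{n+1}-x_n=a_n(u-x_n)-c_n\beta_nL^*v_n+e_n.\tag{3.3}$$

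Finally, put

$$M:=\sum_{i=1}^m\rho_iA_i^*B_iA_i,\qquad Z:=M^{-1}(0),\qquad K:=\{(z,w)\in H\times\mathcal H:w\in B(Lz),\ L^*w=0\}.$$

Thus $Z$ is the set of first components of points of $K$, and $\Omega=\{z:(z,0)\in K\}$. The mapping $M$ need not be maximal monotone.

**Lemma 3.1** *The set $K$ is closed and convex. If $Z\neq\emptyset$, then for each $\lambda\in(0,\infty)$ there is a unique $(z_\lambda,w_\lambda)\in K$ such that*

$$\langle u-z_\lambda,x-z_\lambda\rangle-\lambda\langle Qw_\lambda,v-w_\lambda\rangle\le0\quad\text{for all }(x,v)\in K.\tag{3.4}$$

*Moreover, $z_\lambda\to P_{\overline Z}u$ as $\lambda\to0$. If $\Omega\ne\emptyset$, then $z_\lambda\to P_\Omega u$ as $\lambda\to\infty$.*

*Proof* For $w\in B\zeta$, consider the continuous affine function

$$\ell_{\zeta,w}(x,v):=\langle w,Lx-\zeta\rangle+\langle v,\zeta\rangle=\langle L^*v,x\rangle-\langle v-w,Lx-\zeta\rangle.$$

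Since $B$ is maximal monotone,

$$K=\{(x,v):L^*v=0\text{ and }\ell_{\zeta,w}(x,v)\le0\text{ whenever }w\in B\zeta\}.\tag{3.5}$$

So $K$ is closed and convex, and $Z$ is convex. By (3.2), Lemma 2.2 applies to $T(x,v)=(x,\lambda Qv)$ and $f=(u,0)$. This gives (3.4).

By (3.2), (3.4) and Young's inequality,

$$\|z_\lambda-u\|^2+\lambda\mu\|w_\lambda\|^2\le\|x-u\|^2+\lambda\mu^{-1}\|Q\|^2\|v\|^2\quad\text{for all }(x,v)\in K.$$

Hence $\|z_\lambda-u\|\to\operatorname{dist}(u,Z)$ as $\lambda\to0$, which implies $z_\lambda\to P_{\overline Z}u$.

If $\Omega\ne\emptyset$, take $(x,v)=(P_\Omega u,0)$. Then $\|z_\lambda-u\|\le\operatorname{dist}(u,\Omega)$, and $w_\lambda\to0$ as $\lambda\to\infty$. Since $K$ is weakly closed, each weak cluster point of $z_\lambda$ lies in $\Omega$ and therefore equals $P_\Omega u$. The norm bound makes the convergence strong. □

**Lemma 3.2** *Let the step sizes be constant.*

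(i) *If $w\in B(Lz)$, then*

$$\begin{aligned}\|x_{n+1}-z\|^2\le{}&(1-a_n)\|x_n-z\|^2+2\langle a_n(u-z)+e_n-c_n\beta_nL^*w,\ x_{n+1}-z\rangle\\&-2\sigma_n\big(\mu\|v_n-w\|^2+\langle Qw,v_n-w\rangle\big).\end{aligned}\tag{3.6}$$

(ii) *If $Z\ne\emptyset$ and $\mathcal S(\sigma_n)<\infty$, then $\{x_n\}$ is bounded and $\mathcal S(\sigma_n\|v_n\|^2)<\infty$.*

*Proof* (i) By (3.3) and monotonicity,

$$\langle L^*(v_n-w),x_n-z\rangle\ge\beta_n\langle Qv_n,v_n-w\rangle.\tag{3.7}$$

Put $q_n=x_n-z-\beta_nL^*(v_n-w)$. From (3.7) and (3.2), applied to $v_n-w$, we obtain

$$\|q_n\|^2\le\|x_n-z\|^2-2\beta_n^2\big(\mu\|v_n-w\|^2+\langle Qw,v_n-w\rangle\big).$$

Also,

$$x_{n+1}-z=\big[b_n(x_n-z)+c_nq_n\big]+\big[a_n(u-z)+e_n-c_n\beta_nL^*w\big].$$

The squared norm of the first bracket is at most $b_n\|x_n-z\|^2+c_n\|q_n\|^2$. Lemma 2.1(i) now gives (3.6).

(ii) Take $(z,w)\in K$. By Young's inequality, the second line of (3.6) is at most

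$$-\mu\sigma_n\|v_n-w\|^2+\mu^{-1}\sigma_n\|Qw\|^2.\tag{3.8}$$

Let $R_N=\max_{n\le N}\|x_n-z\|$. For $n<N$,

$$\|x_{n+1}-z\|^2\le(1-a_n)\|x_n-z\|^2+2R_N\big(a_n\|u-z\|+\|e_n\|\big)+\mu^{-1}\sigma_n\|Qw\|^2.$$

Lemma 2.3(i) gives $R_N^2\le C(1+R_N)$ with $C$ independent of $N$. So $\{x_n\}$ is bounded. Summing (3.6) over $\Lambda_j$ and using (3.8), we get $\mathcal S(\sigma_n\|v_n-w\|^2)<\infty$, and the assertion follows. □

We begin with solvable problems. Here a standard subsequence argument suffices; for the Halpern type proximal point algorithm with one mapping, compare [19].

**Theorem 3.1** *Assume* (C1)–(C3) *and $\Omega\neq\emptyset$. Suppose that*

$$\lim_{n\to\infty}\frac{a_n}{c_n\rho_{i,n}\min\{1,\beta_n^2\}}=0\quad\text{for }i=1,\dots,m.\tag{3.9}$$

*Then the sequence* (3.1) *converges strongly to $P_\Omega u$.*

*Proof* Let $z=P_\Omega u$ and $V_n=\sigma_n\sum_i\rho_{i,n}\|v_{i,n}\|^2$. Inequality (3.6) concerns a single iteration. We may therefore apply it with $w=0$, with the weights $\rho_{i,n}$ in place of $\rho_i$, and with the same $\mu$. This gives

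$$\|x_{n+1}-z\|^2\le(1-a_n)\|x_n-z\|^2+2a_nh_n+2\langle e_n,x_{n+1}-z\rangle,$$

where $h_n=\langle u-z,x_{n+1}-z\rangle-\mu V_n/a_n$. The argument with $R_N$ in Lemma 3.2(ii) shows that $\{x_n\}$ is bounded; no bound on $\sigma_n$ is needed because $w=0$. By Lemma 2.3(ii), it remains to show that $\limsup h_n\le0$.

Suppose that $h_n\ge\delta>0$ along a subsequence. We may assume that $x_n\rightharpoonup\bar x$ along it. On this subsequence $V_n=O(a_n)$, so (3.9) gives $\max\{1,\beta_n\}\|v_{i,n}\|\to0$ for each $i$. It follows that $x_n^i-x_n\to0$, $x_{n+1}-x_n\to0$, $p_{i,n}\rightharpoonup A_i\bar x$ and $v_{i,n}\to0$. By Lemma 2.1(iii), $\bar x\in\Omega$. Hence $\delta\le\langle u-z,\bar x-z\rangle\le0$, a contradiction. □

**Remark 3.1** The hypotheses of [5, Theorem 3.2] imply (C1)–(C3) and (3.9), after finitely many terms are discarded. In [5, Theorem 3.1], the perturbation is $d_nu_n$, where $\{u_n\}$ is bounded, $\sum d_n<\infty$ and $a_n+b_n+c_n+d_n=1$. Those iterates are bounded by convexity. Replacing $b_n$ by $b_n+d_n$ and putting $e_n=d_n(u_n-x_n)$ shows that this theorem is also a special case of Theorem 3.1.

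When $\sigma_n$ and $a_n$ have the same order, the preceding argument no longer gives $v_n\to0$. We use joint averages of $x_n$ and $v_n$ instead.

**Lemma 3.3** *Let the step sizes be constant, $\beta_n\to0$ and $\mathcal S(|\beta_{n+1}-\beta_n|)=0$. Suppose that $\{x_n\}$ is bounded and $\mathcal S(\sigma_n(1+\|v_n\|^2))<\infty$.*

(i) *$\mathcal S(\|x_{n+1}-x_n\|^2)<\infty$.*

(ii) *Let $E_k\subseteq\Lambda_{j_k}$ be intervals such that $j_k\to\infty$ and $\omega_k:=\sum_{n\in E_k}\sigma_n$ is bounded away from zero. Then*

$$(\bar x_k,\bar v_k):=\frac1{\omega_k}\sum_{n\in E_k}\sigma_n(x_n,v_n)$$

*is bounded, and all its weak cluster points lie in $K$.*

*Proof* Put $g_n=a_n+\|e_n\|+\sigma_n(1+\|v_n\|^2)$. Then $\mathcal S(g_n)<\infty$ and $\mathcal S(\beta_ng_n)=0$. By (3.3) and $c_n^2\beta_n^2\le\sigma_n$,

$$\|x_{n+1}-x_n\|^2\le Cg_n,\qquad\|\sigma_nL^*v_n+\beta_n(x_{n+1}-x_n)\|\le C\beta_ng_n.\tag{3.10}$$

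The first estimate proves (i). The averages in (ii) are bounded by the Cauchy-Schwarz inequality. The second estimate and Lemma 2.4 give $L^*\bar v_k\to0$.

Fix $w\in B\zeta$. By (3.3), $\langle v_n-w,Lx_n-\beta_nQv_n-\zeta\rangle\ge0$. Together with (3.10), this yields

$$\begin{aligned}\sigma_n\ell_{\zeta,w}(x_n,v_n)&\le\sigma_n\langle L^*v_n,x_n\rangle-\sigma_n\beta_n\langle v_n-w,Qv_n\rangle\\&\le-\beta_n\langle x_{n+1}-x_n,x_n\rangle+C\beta_ng_n\\&\le\frac{\beta_n}2\big(\|x_n\|^2-\|x_{n+1}\|^2\big)+C\beta_ng_n.\end{aligned}$$

Sum over $E_k$ and apply Lemma 2.4. Since $\ell_{\zeta,w}$ is affine, $\limsup_k\ell_{\zeta,w}(\bar x_k,\bar v_k)\le0$. Assertion (ii) follows from (3.5). □

The following is our main theorem. Its condition (ii) is of the type introduced by Wittmann [20]. It holds if $\{\beta_n\}$ decreases to zero, or more generally if it tends to zero with bounded variation.

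**Theorem 3.2** *Assume* (C1)–(C3)*, let the step sizes be constant, and suppose that $Z\ne\emptyset$. Assume that:*

(i) *$c_n\beta_n^2/a_n\to\lambda\in(0,\infty)$;*

(ii) *$\beta_n\to0$ and $\mathcal S(|\beta_{n+1}-\beta_n|)=0$.*

*Then the sequence* (3.1) *converges strongly to the point $z_\lambda\in Z$ given by* (3.4)*. Moreover, $\mathcal S(\sigma_n\|v_n-w_\lambda\|^2)=0$.*

*Proof* By (i), $\mathcal S(\sigma_n)<\infty$. Lemma 3.2(ii) then shows that Lemma 3.3 applies. Write $(z,w)=(z_\lambda,w_\lambda)$, and let $h(x,v)$ be the left side of (3.4). This function is continuous and affine, and $h\le0$ on $K$. We first prove that

$$\mathcal S\big(\sigma_nh(x_n,v_n)\big)=0.\tag{3.11}$$

Otherwise, there are $\delta>0$ and intervals $E_k\subseteq\Lambda_{j_k}$, with $j_k\to\infty$, such that $\sum_{n\in E_k}\sigma_nh(x_n,v_n)\ge\delta$. In the notation of Lemma 3.3,

$$\delta^2\le\omega_k\sum_{n\in E_k}\sigma_nh(x_n,v_n)^2\le C\omega_k.$$

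So $\omega_k$ is bounded away from zero. It is also bounded above. By Lemma 3.3, the averages $(\bar x_k,\bar v_k)$ have a weak cluster point in $K$. Since $h(\bar x_k,\bar v_k)\ge\delta/\sup_l\omega_l$, the function $h$ is positive at that point. This contradiction proves (3.11).

Since $L^*w=0$, inequality (3.6) gives

$$\|x_{n+1}-z\|^2\le(1-a_n)\|x_n-z\|^2+t_n-2\mu\sigma_n\|v_n-w\|^2,\tag{3.12}$$

where

$$t_n=\frac2\lambda\sigma_nh(x_n,v_n)+C\Big(\|e_n\|+\Big|a_n-\frac{\sigma_n}\lambda\Big|+a_n\|x_{n+1}-x_n\|\Big).$$

By (i), $|a_n-\sigma_n/\lambda|=o(a_n)$. By Lemma 3.3(i) and $a_n\to0$,

$$\sum_{n\in\Lambda_j}a_n\|x_{n+1}-x_n\|\le C\Big(\sum_{n\in\Lambda_j}a_n^2\Big)^{1/2}\to0.$$

These facts, (C3) and (3.11) imply $\mathcal S(t_n)=0$. Lemma 2.3(ii) yields $x_n\to z$. Summing (3.12) over $\Lambda_j$ now proves the last assertion. □

**Corollary 3.1** *Consider* (1.1) *with a constant step size $\rho>0$ such that $\rho\|A\|^2<2$. Assume* (C1), (C3)*, and conditions* (i) *and* (ii) *of Theorem 3.2. If $B_1+\rho A^*B_2A$ has a zero, then $\{x_n\}$ converges strongly to the first component of the unique solution of* (1.2).

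*Proof* Here $K$ consists of the points $(z,(-\rho A^*w,w))$ for which $(z,w)$ is feasible in (1.2). We have $Q(-\rho A^*w,w)=(0,w)$, and the second factor of $\mathcal H$ has weight $\rho$. Hence (3.4) is the optimality condition of the strongly convex problem (1.2). □

For more regular parameters, the multipliers converge without averaging, and we obtain a rate.

**Theorem 3.3** *Assume* (C1) *and* (C2)*. Let the step sizes be constant, $e_n=0$ and $Z\ne\emptyset$. Suppose that $c_n\beta_n^2=\lambda a_n$ for all $n$, where $\lambda\in(0,\infty)$, and that*

$$\beta_n\to0,\qquad\limsup_{n\to\infty}\frac{|\beta_{n+1}-\beta_n|}{a_n\beta_n}<1.$$

*Then $(x_n,v_n)\to(z_\lambda,w_\lambda)$ strongly. Moreover, the vectors $v_{i,n}\in B_ip_{i,n}$ satisfy*

$$\Big\|\sum_{i=1}^m\rho_iA_i^*v_{i,n}\Big\|+\sum_{i=1}^m\|p_{i,n}-A_ix_n\|=O(\beta_n).\tag{3.13}$$

*Proof* Choose $\theta\in(0,1)$ such that $|\beta_{n+1}-\beta_n|\le\theta a_n\beta_n$ for large $n$. Then Theorem 3.2 applies. So $x_n\to z_\lambda$ and $\mathcal S(a_n\|v_n\|^2)<\infty$. Put

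$$d_n:=\frac{x_{n+1}-x_n}{c_n\beta_n}=\frac{\beta_n}\lambda(u-x_n)-L^*v_n,\qquad\xi_n:=v_{n+1}-v_n.$$

Since $\lambda^{-1}\beta_n(x_{n+1}-x_n)=a_nd_n$,

$$d_{n+1}=(1-a_n)d_n-L^*\xi_n+\frac{\beta_{n+1}-\beta_n}\lambda(u-x_{n+1}).\tag{3.14}$$

Apply the monotonicity of $B$ to (3.3) at $n$ and $n+1$, and divide by $\beta_n$. By (3.2), for large $n$,

$$\begin{aligned}c_n\langle L^*\xi_n,d_n\rangle&\ge\langle Q\xi_n,\xi_n\rangle+\frac{\beta_{n+1}-\beta_n}{\beta_n}\langle Qv_{n+1},\xi_n\rangle\\&\ge\frac12\|L^*\xi_n\|^2+\mu\|\xi_n\|^2-a_n\|Q\|\,\|\xi_n\|\big(\|\xi_n\|+\|v_n\|\big)\\&\ge\frac12\|L^*\xi_n\|^2-Ca_n^2\|v_n\|^2.\end{aligned}$$

Because $c_n\le1-a_n$ and $a_n/c_n=\beta_n^2/\lambda$, it follows that

$$\|(1-a_n)d_n-L^*\xi_n\|^2\le(1-a_n)^2\|d_n\|^2+Ca_n\beta_n^2\|v_n\|^2.$$

The last term of (3.14) has norm at most $Ca_n\beta_n$. With $\gamma=(1-\theta)/2$, Young's inequality gives

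$$\|d_{n+1}\|^2\le(1+\gamma a_n)(1-a_n)^2\|d_n\|^2+Ca_n\beta_n^2(1+\|v_n\|^2).$$

Now $\beta_{n+1}\ge(1-\theta a_n)\beta_n$, and

$$\frac{(1+\gamma a_n)(1-a_n)^2}{(1-\theta a_n)^2}=1-3\gamma a_n+O(a_n^2).$$

Hence $r_n=\|d_n\|^2/\beta_n^2$ satisfies

$$r_{n+1}\le(1-\gamma a_n)r_n+Ca_n(1+\|v_n\|^2)$$

for large $n$, and for all $n$ after $C$ is enlarged. By Lemma 2.3(i), $\{r_n\}$ is bounded. Therefore $\|L^*v_n\|=O(\beta_n)$.

Next, (3.2) and (3.7) give

$$\mu\|v_n-w_\lambda\|^2+\langle Qw_\lambda,v_n-w_\lambda\rangle\le\beta_n^{-1}\langle L^*v_n,x_n-z_\lambda\rangle\to0.\tag{3.15}$$

So $\{v_n\}$ is bounded, and $Lx_n-\beta_nQv_n\to Lz_\lambda$. By Lemma 2.1(iii), each weak cluster point $\bar v$ of $\{v_n\}$ satisfies $(z_\lambda,\bar v)\in K$. Then $\langle Qw_\lambda,\bar v-w_\lambda\rangle\ge0$ by (3.4). Thus (3.15) implies $v_n\to w_\lambda$. Finally, $p_{i,n}-A_ix_n=-\beta_n(Qv_n)_i$, which completes the proof of (3.13). □

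We close the section with the regime $\lambda=0$. The argument combines those of [9] and [20], and it needs maximality of the sum.

**Theorem 3.4** *Assume* (C1)–(C3)*, and let the step sizes be constant. Suppose that $M$ is maximal monotone and $Z\neq\emptyset$. Put $\varepsilon_n=a_n/(c_n\beta_n)$. If $c_n\beta_n^2/a_n\to0$, $\varepsilon_n\to0$ and $\mathcal S(|\varepsilon_{n+1}-\varepsilon_n|)=0$, then $x_n\to P_Zu$ strongly.*

*Proof* We have $\mathcal S(\sigma_n)=0$, so $\{x_n\}$ is bounded by Lemma 3.2(ii). Let $q\in My$, and choose $w\in B(Ly)$ with $L^*w=q$. Multiplying (3.6) for $(y,w)$ by $\varepsilon_n$ and using (3.8), we get

$$2a_n\langle q,x_{n+1}-y\rangle\le\varepsilon_n\big(\|x_n-y\|^2-\|x_{n+1}-y\|^2\big)+C\varepsilon_n(a_n+\sigma_n+\|e_n\|).$$

By Lemma 2.4,

$$\mathcal S(a_n\langle q,x_{n+1}-y\rangle)=0\quad\text{whenever }q\in My.\tag{3.16}$$

Let $z=P_Zu$, and suppose that $\mathcal S(a_n\langle u-z,x_{n+1}-z\rangle)>0$. As in the proof of (3.11), the $a_n$-weighted averages of $x_{n+1}$ over suitable intervals, whose total weights are bounded away from zero, have a weak cluster point $\bar x$ with $\langle u-z,\bar x-z\rangle>0$. By (3.16), $\langle q,y-\bar x\rangle\ge0$ whenever $q\in My$. Maximality gives $\bar x\in Z$, contrary to Lemma 2.1(ii).

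Hence $\mathcal S(a_n\langle u-z,x_{n+1}-z\rangle)=0$. Choose $w$ with $(z,w)\in K$. Then (3.6), (3.8) and Lemma 2.3(ii) yield $x_n\to z$. □

## 4 Necessity of the conditions for (SFVIP)

Fix $\rho>0$ and sequences satisfying (C1). We consider two properties of (1.1) with the constant step size $\rho$ and $e_n=0$. Each refers to all instances of (SFVIP) with $\rho\|A\|^2<2$, and to all $u$ and $x_1$.

(P1) Whenever $\Omega\ne\emptyset$, the iterates converge strongly to $P_\Omega u$.

(P2) Whenever $Z\ne\emptyset$, the iterates converge strongly to a point of $Z$.

Our examples are based on Spingarn's partial inverse [21]. Let $\alpha=\rho^{-1/2}$ and take

$$H_1=\mathbb R,\quad H_2=\mathbb R^2,\quad Ax=(\alpha x,0),\quad B_1=0,\quad u=x_1=1/\alpha.$$

Thus $\rho\|A\|^2=1$. For a proper lower semicontinuous convex function $\phi$ on $\mathbb R^2$, define $B_2$ by

$$(q,t)\in B_2(y,y')\iff(q,y')\in\partial\phi(y,t).$$

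Exchanging $t$ and $y'$ preserves the monotonicity relation between points of the graph. Hence $B_2$ is maximal monotone. Directly from the definition,

$$Z=\{x:(\alpha x,t)\in\operatorname{argmin}\phi\text{ for some }t\},\qquad\Omega=\{x:(\alpha x,0)\in\operatorname{argmin}\phi\}.$$

Put $s_n=\alpha x_n$ and write $J^{B_2}_{\beta_n}(s_n,0)=(y_n,-\beta_nt_n)$. Then (1.1) becomes

$$s_{n+1}-s_n=a_n(1-s_n)+c_n(y_n-s_n),\qquad s_1=1,\tag{4.1}$$

where

$$(s_n-y_n,-\beta_n^2t_n)\in\beta_n\partial\phi(y_n,t_n).\tag{4.2}$$

Equivalently, $(y_n,t_n)$ minimizes $\frac12(y-s_n)^2+\frac12\beta_n^2t^2+\beta_n\phi(y,t)$.

**Lemma 4.1** *Assume* (C1).

(i) *If $\{\beta_n\}$ is bounded and $\mathcal S(\sigma_n)=\infty$, then there is a $\phi$ for which $Z=\mathbb R$ and $\{x_n\}$ is unbounded.*

(ii) *If $\mathcal S(\sigma_n)=0$, then there is a $\phi$ for which $Z=\Omega=(-\infty,0]$ and $x_n\to u>0$.*

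*Proof* (i) Let $\phi$ be the indicator function of $\{(y,t):t\ge e^{-y}\}$. Then $Z=\mathbb R$ and $y_n-s_n=\beta_n^2e^{-2y_n}$. Suppose that $\{s_n\}$ is bounded. Since $s_n\le y_n\le s_n+\beta_n^2e^{-2s_n}$, the sequence $\{y_n\}$ is bounded as well. Hence $c_n(y_n-s_n)\ge\delta\sigma_n$ for some $\delta>0$. Summing (4.1) over $\Lambda_j$ gives $\mathcal S(\sigma_n)<\infty$, a contradiction.

(ii) Put $\eta_j=\sum_{n\in\Lambda_j}\sigma_n$ and $T_j=\sum_{n\in\Lambda_j}c_n\beta_n$. Since $\eta_j\to0$, there are positive integers $k_j\to\infty$ with $k_j^2\eta_j\to0$. Define

$$\delta_l:=2^{-l}\Big(1+\sum_{j:\,k_j<l}T_j\Big)^{-1},\qquad\phi(y,t):=\sum_{l=1}^\infty\delta_l\max\{0,y-t/l\}.$$

Each sum over $j$ is finite, so $\delta_l>0$. The function $\phi$ is continuous, convex and nonnegative. It vanishes exactly when $y\le\min\{0,t\}$. Hence $Z=\Omega=(-\infty,0]$.

Suppose that $s_n\in[0,1]$. Since $\phi$ is nondecreasing in $y$, (4.2) gives $y_n\le s_n$. Since $J_{\beta_n}^{B_2}$ is monotone and fixes the origin, $y_n\ge0$. Thus $s_{n+1}=a_n+b_ns_n+c_ny_n\in[0,1]$. By induction, $0\le y_n\le s_n\le1$ for all $n$.

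For $k\in\mathbb N$, the subgradient inequality associated with (4.2) gives

$$\beta_n\phi(2,2k)\ge(s_n-y_n)(2-y_n)-\beta_n^2t_n(2k-t_n)\ge s_n-y_n-k^2\beta_n^2.$$

Also, $\phi(2,2k)\le2\sum_{l>k}\delta_l$. Taking $k=k_j$, we obtain

$$\sum_{n\in\Lambda_j}c_n(s_n-y_n)\le k_j^2\eta_j+2T_j\sum_{l>k_j}\delta_l\le k_j^2\eta_j+2^{1-k_j}\to0.$$

By (4.1), $1-s_{n+1}=(1-a_n)(1-s_n)+c_n(s_n-y_n)$. Lemma 2.3(ii) now gives $s_n\to1$. □

In particular, maximality of $M$ cannot be omitted from Theorem 3.4. The next theorem assumes neither bounded variation of $\{\beta_n\}$ nor convergence of $\sigma_n/a_n$.

**Theorem 4.1** *Assume* (C1)*, and let $\{\beta_n\}$ be bounded.*

(i) *If* (P1) *holds, then $\sum_{n\in\Lambda_j}c_n\beta_n^2\to\infty$.*

(ii) *If* (P2) *holds, then $\liminf\beta_n=0$, and the limit*

$$\lim_{j\to\infty}\frac{\sum_{n\in\Lambda_j}c_n\beta_n^2/(1+\beta_n^2)}{\sum_{n\in\Lambda_j}a_n}\tag{4.3}$$

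*exists and lies in $(0,\infty)$.*

*Consequently,* (P1) *and* (P2) *cannot both hold.*

*Proof* Let $\phi$ be the indicator function of $\{(y,t):t=y\}$. Then $Z=\mathbb R$, $\Omega=\{0\}$ and $y_n=s_n/(1+\beta_n^2)$. So

$$s_{n+1}-s_n=a_n(1-s_n)-\frac{\sigma_n}{1+\beta_n^2}s_n.\tag{4.4}$$

(i) By (P1), $s_n\to0$. Summing (4.4) over $\Lambda_j$ gives $\liminf_j\sum_{n\in\Lambda_j}\sigma_n|s_n|\ge1$. The assertion follows.

(ii) By (P2) and Lemma 4.1, $0<\mathcal S(\sigma_n)<\infty$. By (P2) again, the sequence in (4.4) has a limit $s$. Summation over $\Lambda_j$ gives

$$(1-s)\sum_{n\in\Lambda_j}a_n-s\sum_{n\in\Lambda_j}\frac{\sigma_n}{1+\beta_n^2}\to0.$$

Hence $s\ne0$, and the limit (4.3) equals $(1-s)/s$. It is positive because $\mathcal S(\sigma_n)>0$ and $\{\beta_n\}$ is bounded.

Finally, suppose that $\liminf\beta_n>0$. Take $H_1=H_2=\mathbb R$, $Ax=\alpha x$, $B_1x=-\rho\alpha$, $B_2y=y+1$ and $u=0$. Then $Z=\{0\}$, and $s_n=\alpha x_n$ satisfies

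$$s_{n+1}-s_n=-a_ns_n+\frac{c_n\beta_n(\beta_n-s_n)}{1+\beta_n}.$$

By (P2), $s_n\to0$. So the last term is at least $\delta\sigma_n$ for some $\delta>0$ and all large $n$. Summation over $\Lambda_j$ gives $\mathcal S(\sigma_n)=0$, a contradiction. □

**Corollary 4.1** *Assume* (C1)*. Suppose that $\sum|\beta_{n+1}-\beta_n|<\infty$ and that $\lambda=\lim c_n\beta_n^2/a_n\in[0,\infty]$ exists. Then:*

(i) (P1) *holds if and only if $\lambda=\infty$;*

(ii) (P2) *holds if and only if $\beta_n\to0$ and $0<\lambda<\infty$.*

*Proof* The sequence $\{\beta_n\}$ converges, and in particular it is bounded. Necessity follows from Theorem 4.1. Sufficiency follows from Theorems 3.1 and 3.2. □

We do not characterize (P1) or (P2) for arbitrary irregular parameters. The following example shows that the variation condition cannot be deleted from Theorem 3.2.

**Example 4.1** Regard $H_1=\mathbb C$ as a real Hilbert space. Let $B_1x=-\mathrm ix$, $A=0$, $B_2=0$ and $u=1$, so that $Z=\{0\}$. Take $b_n=0$ and $a_n=\beta_n^2/(1+\beta_n^2)$. Then $\sigma_n=a_n$. Put $\theta_1=0$ and $\theta_{n+1}=\theta_n+\arctan\beta_n$. Define the parameters and the blocks recursively by setting, for $n\in\Lambda_j$,

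$$\beta_n=\begin{cases}1/j&\text{if }\cos\theta_n\ge1/2,\\1/j^2&\text{otherwise.}\end{cases}$$

Each block is finite, (C1) holds, and $\beta_n\to0$. The numbers $\zeta_n=e^{-\mathrm i\theta_n}x_n$ satisfy

$$\zeta_{n+1}=(1-a_n)^{3/2}\zeta_n+a_ne^{-\mathrm i\theta_{n+1}}.$$

If $x_n\to0$, it follows that $\sum_{n\in\Lambda_j}a_n\cos\theta_{n+1}\to0$.

For large $j$, each full turn of $\theta_n$ within $\Lambda_j$ contains at least $j$ indices of the first kind, and these contribute at least $1/(2j)$ to $\sum a_n$. So $\Lambda_j$ contains $O(j)$ turns. In each full or partial turn, the indices of the second kind contribute $O(j^{-2})$. Their total contribution is therefore $O(1/j)$, and $\liminf_j\sum_{n\in\Lambda_j}a_n\cos\theta_{n+1}\ge1/2$. Hence $x_n\not\to0$.

## 5 Applications: sums of monotone mappings, (SFOP) and (SFP)

Theorem 3.3 gives a strongly convergent version of Passty's method which does not need maximality of the sum.

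**Theorem 5.1** *Let $B_1,\dots,B_m$ be maximal monotone mappings on a Hilbert space $H$ whose sum has a zero. Let $u,x_1\in H$, $\lambda>0$, $\beta_n=\sqrt{\lambda/n}$ and*

$$x_{n+1}:=\frac1{n+1}u+\frac n{n+1}J^{B_1}_{\beta_n}\cdots J_{\beta_n}^{B_m}x_n.$$

*Then $\{x_n\}$ converges strongly to a zero of $B_1+\dots+B_m$. The multipliers $v_{i,n}$ converge strongly, and the residual in* (3.13) *is $O(n^{-1/2})$.*

*Proof* Take $A_i=I$, $\rho_i=1$, $a_n=1/(n+1)$ and $b_n=0$. Then $c_n\beta_n^2=\lambda a_n$ and $|\beta_{n+1}-\beta_n|/(a_n\beta_n)\to1/2$. Apply Theorem 3.3. □

**Remark 5.1** Ryu [22] showed that there is no frugal, unconditionally convergent resolvent splitting for three mappings without enlarging the space. That result concerns the iteration of one fixed mapping, so it does not conflict with Theorem 5.1.

Next, let $f_i:H_i\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. Consider

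$$\text{(SFOP)}\quad\text{Find }x\in H\text{ such that }A_ix\text{ minimizes }f_i\text{ for each }i.$$

Take $B_i=\partial f_i$ and put $F=\sum_i\rho_if_i\circ A_i$. The set $Z$ is nonempty if (SFOP) is solvable. By the sum and chain rules [16], it is also nonempty if all $f_i$ are real-valued and $F$ has a minimizer. For this class, one choice of parameters serves both the solvable and the unsolvable case.

**Theorem 5.2** *Let $B_i=\partial f_i$, and assume the hypotheses of Theorem 3.2. Then $\{x_n\}$ converges strongly to the minimizer of $F$ nearest to $u$. If* (SFOP) *is solvable, this point is $P_\Omega u$.*

*Proof* On $\mathcal H$ we have $B=\partial f$, where $f(y)=\sum_i\rho_if_i(y_i)$. Since $w_\lambda\in\partial f(Lz_\lambda)$ and $L^*w_\lambda=0$,

$$f(y)\ge F(z_\lambda)+\langle w_\lambda,y\rangle\quad\text{for all }y\in\mathcal H.$$

Taking $y=Lx$ shows that $z_\lambda$ minimizes $F$. If $x$ is any minimizer of $F$, equality holds at $y=Lx$. Hence $w_\lambda\in\partial f(Lx)$, that is, $(x,w_\lambda)\in K$. Then (3.4) gives $\langle u-z_\lambda,x-z_\lambda\rangle\le0$. So $z_\lambda$ is the minimizer nearest to $u$, and $x_n\to z_\lambda$ by Theorem 3.2. If $\Omega\neq\emptyset$, then $\min F=\sum_i\rho_i\min f_i$, and therefore $\operatorname{argmin}F=\Omega$. □

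Finally, we treat a possibly inconsistent (SFP) with several sets.

**Theorem 5.3** *Let $C_i\subseteq H_i$ be nonempty, closed and convex, and let $\rho_i>0$ satisfy $\rho_i\|A_i\|^2<2$. Suppose that $F(x)=\frac12\sum_i\rho_i\operatorname{dist}(A_ix,C_i)^2$ has a minimizer. Assume* (C1), (C3)*, and conditions* (i) *and* (ii) *of Theorem 3.2. Define $\{x_n\}$ by* (3.1) *with*

$$G_{i,n}=I-\frac{\rho_i\beta_n}{1+\beta_n}A_i^*(I-P_{C_i})A_i.$$

*Then $\{x_n\}$ converges strongly to the minimizer of $F$ nearest to $u$.*

*Proof* The function $f_i=\frac12\operatorname{dist}(\cdot,C_i)^2$ is real-valued and convex, with gradient $B_i=I-P_{C_i}$. Moreover, $I-J_\beta^{B_i}=\frac\beta{1+\beta}(I-P_{C_i})$. Apply Theorem 5.2. □
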